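\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dH}{d_{\mathrm{H}}}

\title{Universal Rates of Learning under Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The learning curves of probabilistic classifiers are commonly measured in logarithmic loss (cross-entropy). The theory of universal rates describes the best curves attainable when the data distribution is held fixed. It was developed for the zero-one loss, and it does not determine the curves for the logarithmic loss, even for halfplanes with noise-free labels.

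We determine the optimal universal rates under logarithmic loss for all concept classes with finitely many values, observed either exactly or through a known noisy channel. Exactly five rates occur: $e^{-n}$, $e^{-o(n)}$, $1/n$, $\log(n)/n$ and arbitrarily slow. We characterize combinatorially the classes that have each rate. The rate $\log(n)/n$, which is never optimal for noise-free zero-one learning, is forced by an infinite star tree. The two fastest rates are separated by a new structure, the \emph{masked eluder sequence}. When the channel is unknown, only the last three rates remain, and we characterize these as well.
\end{abstract}

\section{Introduction}\label{sec:intro}

A learning curve records how the expected loss of an algorithm falls as it receives more examples from one fixed source. Minimax theory lets the source change with the sample size, so it describes only the upper envelope of these curves. Individual curves can lie far below that envelope \citep{cohn92,schuurmans97}. \citet{bousquet21} built a theory of the individual curves. They ask for a rate that holds under every realizable distribution, with constants that may depend on the distribution. Under the zero-one loss, they show that the best such \emph{universal} rate of a concept class is $e^{-n}$, $1/n$ or arbitrarily slow.

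Many classifiers output probabilities, however, and their learning curves are reported in \emph{logarithmic loss} \citep[e.g.,][]{kaplan20}. This loss is unbounded, so a learner must guard against confident mistakes. The usual remedy is to smooth a good classifier, which turns an error rate of order $1/n$ into a logarithmic loss of order $\log(n)/n$. For some VC classes the extra logarithm is necessary in the worst case \citep{fogel25}, but the hard instances change with $n$. There is even reason to expect the logarithm to disappear for a fixed source. By a recent result of \citet{wu26}, every VC class can be learned with total logarithmic loss $O(\log N)$ over the first $N$ examples, which is what a $1/n$ curve adds up to. To our knowledge, the optimal universal rate has not been determined even for halfplanes. This paper addresses the general question.

\begin{question}\label{q:main}
Which learning curves are optimal under logarithmic loss, and which properties of the concept class decide among them?
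\end{question}

We first fix the model. Let $\cX$ be an instance space and let $\cY$ be a finite set of at least two labels. Let $\cH\subseteq[K]^{\cX}$ be a nonempty concept class, subject to the standard measurability assumption in Appendix~\ref{app:prelim}. A \emph{channel} $W=(W_1,\dots,W_K)$ assigns to each value $a\in[K]$ a distribution $W_a$ on $\cY$, called its \emph{row}. For a distribution $P$ on $\cX\times\cY$, we write $\mu$ for the marginal on $\cX$ and $\eta(x)$ for the conditional law of the label. We call $P$ \emph{realizable} if
\[
\eta(x)=W_{f(x)}\quad\text{for some \emph{target} } f:\cX\to[K] \text{ with } \inf_{h\in\cH}\mu(h\neq f)=0 .
\]
Noise-free classification is the case in which the rows are distinct point masses. Random classification noise is another special case. More generally, the model covers any class of probabilistic predictors that together use finitely many distinct forecasts. Unless we say otherwise, the channel is known to the learner and its rows are distinct, since values with equal rows can be merged.

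A \emph{predictor} $p$ assigns to each $x$ a distribution $p(x)=p(\cdot\mid x)$ on $\cY$. Its \emph{risk} is its logarithmic loss in excess of the conditional entropy of the label:
\[
\kl_P(p):=\E\log\frac{\eta(Y\mid X)}{p(Y\mid X)}=\E\,\KL\big(\eta(X)\,\|\,p(X)\big).
\]
A \emph{learner} maps $n$ independent examples from $P$ to a predictor $\hat p_n$. Its learning curve is $n\mapsto\E\,\kl_P(\hat p_n)$.

\begin{definition}[\textbf{Universal rates under logarithmic loss}]\label{def:rates}
Let $R(n)\to0$. The class $\cH$
\begin{itemize}
\item is \underline{learnable at rate $R$} if there is a learner such that each realizable $P$ admits $C,c>0$ with $\E\,\kl_P(\hat p_n)\le CR(cn)$ for all large $n$;
\item is \underline{not learnable faster than $R$} if each learner admits a realizable $P$ and $C,c>0$ with $\E\,\kl_P(\hat p_n)\ge CR(cn)$ for infinitely many $n$;
\item has \underline{exact rate $R$} if both statements hold;
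\item has \underline{exact rate $e^{-o(n)}$} if it is not learnable at rate $e^{-n}$, but for each nonnegative $\psi(n)=o(n)$ some learner has $\E\,\kl_P(\hat p_n)=O(e^{-\psi(n)})$ under every realizable $P$;
\item requires \underline{arbitrarily slow rates} if, for every $R(n)\to0$, it is not learnable faster than $R$.
\end{itemize}
\end{definition}

\begin{remark}
This follows the definitions of \citet{bousquet21} and \citet{hm26}, with the loss changed. The risk is convex in the predictor, so averaging out the internal randomness of a learner can only help it. We therefore consider deterministic learners.
\end{remark}

\subsection{Basic examples}\label{sec:examples}

All five rates occur for familiar binary classes, whose values we write as $0$ and $1$. The examples are verified in Appendix~\ref{app:examples}.

\begin{example}[\textbf{Rate $e^{-n}$}]\label{ex:exp}
Finite classes are learnable at rate $e^{-n}$ through every channel. The infinite class of singletons $\{x\mapsto\ind\{x=j\}:j\in\mathbb N\}$ has exact rate $e^{-n}$ without noise. It keeps this rate if the channel turns some positive labels into negative ones, but never the reverse.
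\end{example}

\begin{example}[\textbf{Rate $e^{-o(n)}$}]\label{ex:near}
If the channel turns a negative label into a positive one with probability strictly between $0$ and $1$, then the singletons have exact rate $e^{-o(n)}$. Thus the direction of the noise matters.
\end{example}

\begin{example}[\textbf{Rate $1/n$}]\label{ex:lin}
Intervals on the line have exact rate $1/n$ through every channel, although their minimax risk is of order $\log(n)/n$.
\end{example}

\begin{example}[\textbf{Rate $\log(n)/n$}]\label{ex:log}
Halfplanes in $\mathbb R^2$ have exact rate $\log(n)/n$ through every channel. In noise-free zero-one learning, intervals and halfplanes have the same universal rate $1/n$.
\end{example}

\begin{example}[\textbf{Arbitrarily slow rates}]\label{ex:slow}
The class of all binary functions on $\mathbb N$ requires arbitrarily slow rates.
\end{example}

\subsection{Main results}\label{sec:main}

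Our first theorem answers Question~\ref{q:main} in this model: the examples exhaust the possibilities. The structures that it names are defined in Section~\ref{sec:overview}, and NL stands for Natarajan--Littlestone.

\begin{theorem}[\textbf{Universal rates under logarithmic loss}]\label{thm:main}
Let $|\cH|>K$, and let $W$ be a known channel with distinct rows.
\begin{itemize}
\item $\cH$ has exact rate $e^{-n}$ if and only if it has neither an infinite Littlestone tree nor an infinite masked eluder sequence.
\item $\cH$ has exact rate $e^{-o(n)}$ if and only if it has an infinite masked eluder sequence but no infinite Littlestone tree.
\item $\cH$ has exact rate $1/n$ if and only if it has an infinite Littlestone tree but no infinite star tree.
\item $\cH$ has exact rate $\log(n)/n$ if and only if it has an infinite star tree but no infinite NL tree.
\item $\cH$ requires arbitrarily slow rates if and only if it has an infinite NL tree.
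\end{itemize}
\end{theorem}

The three trees do not involve the channel. Noise can therefore move a class only between the first two cases, and whether it does depends only on which entries of $W$ are zero.

\begin{remark}\label{rem:io}
The $\log(n)/n$ lower bound holds for infinitely many $n$, and in general it cannot hold for all large $n$. Indeed, for a binary VC class with noise-free labels, a Bayesian mixture over horizons of the predictors of \citet{wu26} satisfies $\sum_{n\le N}\E\,\kl_P(\hat p_n)=O(\log N)$. The separation between intervals and halfplanes is thus not visible in that cumulative bound.
\end{remark}

Our second theorem concerns an \emph{unknown channel}. Here $P$ counts as realizable if it is realizable for some channel, possibly one with repeated rows. A \emph{coarsening} of $\cH$ is a class $\sigma\circ\cH=\{\sigma\circ h:h\in\cH\}$, where $\sigma:[K]\to[K']$ is onto. In particular, $\cH$ is a coarsening of itself.

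\begin{theorem}[\textbf{Unknown channel}]\label{thm:unknown}
Suppose that the channel is unknown.
\begin{itemize}
\item $\cH$ has exact rate $1/n$ if and only if no coarsening of $\cH$ has an infinite star tree.
\item $\cH$ has exact rate $\log(n)/n$ if and only if some coarsening has an infinite star tree and $\cH$ has no infinite NL tree.
\item $\cH$ requires arbitrarily slow rates if and only if it has an infinite NL tree.
\end{itemize}
\end{theorem}

For a binary class, the only coarsening that matters is the class itself. The table below compares our results for binary classes with the zero-one rates of \citet{bousquet21}. All trees in it are infinite.

\begin{center}\small
\begin{tabular}{lcccc}
\toprule
 & Zero-one loss & \multicolumn{3}{c}{Logarithmic loss}\\
\cmidrule(lr){2-2}\cmidrule(lr){3-5}
Class & no noise & no noise & known symmetric noise & unknown noise\\
\midrule
finite & $e^{-n}$ & $e^{-n}$ & $e^{-n}$ & $1/n$\\
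infinite, no Littlestone tree & $e^{-n}$ & $e^{-n}$ & $e^{-o(n)}$ & $1/n$\\
Littlestone tree, no star tree & $1/n$ & $1/n$ & $1/n$ & $1/n$\\
star tree, no NL tree & $1/n$ & $\log(n)/n$ & $\log(n)/n$ & $\log(n)/n$\\
NL tree & \multicolumn{4}{c}{arbitrarily slow}\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{sec:further} extends the upper bounds, other than $e^{-n}$, to distributions that are not realizable. It also determines the order of the minimax risk.

\subsection{Related works}

\textbf{Learning under logarithmic loss.} Risk bounds in relative entropy are classically obtained from progressive Bayesian mixtures \citep{barron87,yang99,catoni04}. \citet{bilodeau23} determined minimax rates for conditional density estimation up to logarithmic factors. For noise-free VC classes, \citet{fogel25} proved a leave-one-out bound of order $\log(n)/n$ and showed that it is tight for certain classes. Binary VC classes observed through an unknown channel were studied by \citet{bhatt21} in sequential prediction. \citet{wu23} bounded the cumulative regret of VC classes by $O(\log^2N)$, and by $O(\log N)$ under a condition on the star number. \citet{wu26} removed that condition. In classification with bounded noise, a logarithmic factor in the minimax risk is known to be tied to stars \citep{massart06,zhivotovskiy18}. These are all worst-case results.

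\textbf{Universal learning.} Lower bounds for a single fixed distribution appear in \citet{schuurmans97} and \citet{antos98}. The characterization of \citet{bousquet21} was extended to finitely many labels by \citet{kalavasis22}, who introduced NL trees. Star trees were introduced by \citet{hkmv24}, who showed that they govern exponential rates in active learning. \citet{hm26} treated agnostic zero-one learning and found the rate $e^{-o(n)}$ there. \citet{hx24} showed that the worst empirical risk minimizer can have universal zero-one rate $\log(n)/n$. That logarithm comes from the choice of algorithm, whereas ours applies to all learners. Cut-off and absolute losses were studied by \citet{attias24}, and aggregation under squared loss by \citet{hogsgaard26}. We know of no earlier characterization for the logarithmic loss.

\section{Technical overview}\label{sec:overview}

The three trees can be defined together.

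\begin{definition}[\textbf{Split}]
A \underline{split} of size $k$ is a sequence $(x_i,a_i,b_i)_{i\le k}$ with $x_i\in\cX$, $a_i,b_i\in[K]$ and $a_i\ne b_i$. For $I\subseteq[k]$, its \underline{$I$-labeling} gives $x_i$ the value $b_i$ if $i\in I$, and the value $a_i$ otherwise. A split is a \underline{star} of a class if the class realizes the $I$-labeling for every singleton $I$. It is a \underline{cube} if the class realizes all $2^k$ labelings.
\end{definition}

The largest size of a cube is the Natarajan dimension. The largest size of a star is a many-valued version of the star number of \citet{hy15}.

\begin{definition}[\textbf{Littlestone, star and NL trees}]\label{def:trees}
Consider a rooted tree with a split at every node, where the root has depth $1$. At each depth $t\ge1$, the size of the split and the sets $I$ that index the outgoing edges are as follows.
\begin{itemize}
\item \underline{Littlestone tree}: size $1$, with edges $\emptyset$ and $\{1\}$.
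\item \underline{Star tree}: size $t$, with edges $\{1\},\dots,\{t\}$.
\item \underline{NL tree}: size $t$, with an edge for each $I\subseteq[t]$.
\end{itemize}
The tree is an \underline{infinite tree of $\cH$} if, for every finite path from the root, a single concept in $\cH$ agrees with all the labelings selected by the edges of the path.
\end{definition}

\begin{remark}\label{rem:nest}
Keeping only the singleton edges of an NL tree gives a star tree. At depths $t\ge2$ of a star tree, the edges $\{1\}$ and $\{2\}$ give different values to $x_1$, which yields a Littlestone tree. For $K=2$, NL trees are the VCL trees of \citet{bousquet21}.
\end{remark}

\begin{definition}[\textbf{Masked eluder sequence}]
A value $b$ is \underline{masked by} $a$ if $b\ne a$ and the support of $W_b$ is contained in that of $W_a$. An \underline{infinite masked eluder sequence} is a sequence $(x_i,a_i)_{i\ge1}$ such that, for each $i$, some $h_i\in\cH$ satisfies $h_i(x_j)=a_j$ for all $j<i$, while $h_i(x_i)$ is masked by $a_i$.
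\end{definition}

\begin{remark}\label{rem:masked}
If $b$ is masked by $a$, then no label produced by $b$ can rule out $a$. Without noise, no value is masked. If all rows have the same support, the definition reduces to the ordinary infinite eluder sequence, which exists exactly when $\cH$ is infinite \citep{hanneke24,hx24}. (Repeatedly choose a point where the remaining concepts disagree, and keep a value shared by infinitely many of them.) In this case all divergences $\KL(W_a\|W_b)$ are finite. Together with \eqref{eq:round} below, this shows that Theorem~\ref{thm:main} then also gives the optimal universal rates for the error $\E\,\mu(\hat f_n\ne f)$ of a classifier $\hat f_n$.
\end{remark}

\begin{proof}[Proof sketch of Theorems~\ref{thm:main} and~\ref{thm:unknown}]
When a tree is absent, the Gale--Stewart method of \citet{bousquet21} converts finitely many values of the target into a \emph{rule} that excludes certain patterns. The channel hides these values, so we try all ways of labeling small batches of points, as in \citet{hopkins22} and \citet{hm26}.

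\textbf{For the two fastest rates}, a correct rule identifies the target, and the task is to recognize it. A test with a vanishing tolerance gives the rate $e^{-o(n)}$. To reach $e^{-n}$, we let the tolerance for a candidate be its empirical distance to the nearest concept that deviates from it by a masked value. Without an infinite masked eluder sequence, this distance is bounded below for the target. Deviations that are not masked expose themselves through impossible labels.

\textbf{For the rates $1/n$ and $\log(n)/n$}, we put a uniform prior on the patterns that the rule allows on the sample together with the test point. We then average the posterior predictions over the second half of the sample. The risk is controlled by the number of allowed patterns near the true one. In the absence of large stars, this number does not depend on $n$. The argument combines exchangeable priors \citep{catoni07} with a Hellinger bound on the posterior \citep[cf.][]{zhang06}, and it does not require the rows to be bounded away from zero.

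\textbf{For the lower bounds from trees}, we draw a random branch, following \citet{antos98} and \citet{bousquet21}. A star of size $k$ costs a factor $\log k$ in one of two ways. If its exceptional value is masked, then finding the exceptional point takes order $k\log k$ examples. If it is not masked, then with order $k$ examples the learner must reserve probability for it at many points, or pay order $\log k$ at one.
\end{proof}

\section{Exact universal rates}\label{sec:rates}

We state a lower and an upper bound for each rate, and then deduce Theorem~\ref{thm:main}. The lemmas are proved in Appendix~\ref{app:proofs}.

\subsection{Exponential rates}

\begin{lemma}[\textbf{$e^{-n}$ lower bound}]\label{lem:exp-low}
If $|\cH|>K$, then $\cH$ is not learnable faster than $e^{-n}$.
\end{lemma}

\begin{lemma}[\textbf{$e^{-n}$ upper bound}]\label{lem:exp-up}
If $\cH$ has neither an infinite Littlestone tree nor an infinite masked eluder sequence, then it is learnable at rate $e^{-n}$.
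\end{lemma}

\subsection{Near-exponential rates}

The next lower bound uses one distribution for all consistent learners, and it applies at all large sample sizes.

\begin{lemma}[\textbf{$e^{-o(n)}$ lower bound}]\label{lem:near-low}
Suppose that $\cH$ has an infinite masked eluder sequence. Then there is a realizable $P$ such that $\liminf_n\frac1n\log\E\,\kl_P(\hat p_n)\ge0$ for every learner whose expected risk tends to zero under all realizable distributions.
\end{lemma}

\begin{lemma}[\textbf{$e^{-o(n)}$ upper bound}]\label{lem:near-up}
If $\cH$ has no infinite Littlestone tree, then for each nonnegative $\psi(n)=o(n)$ some learner has $\E\,\kl_P(\hat p_n)=O(e^{-\psi(n)})$ under every realizable $P$.
\end{lemma}

\subsection{Linear rates}

\begin{lemma}[\textbf{$1/n$ lower bound}]\label{lem:lin-low}
A class with an infinite Littlestone tree is not learnable faster than $1/n$.
\end{lemma}

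\begin{lemma}[\textbf{$1/n$ upper bound}]\label{lem:lin-up}
A class with no infinite star tree is learnable at rate $1/n$.
\end{lemma}

\subsection{$\log(n)/n$ rates}

\begin{lemma}[\textbf{$\log(n)/n$ lower bound}]\label{lem:log-low}
A class with an infinite star tree is not learnable faster than $\log(n)/n$.
\end{lemma}

\begin{lemma}[\textbf{$\log(n)/n$ upper bound}]\label{lem:log-up}
A class with no infinite NL tree is learnable at rate $\log(n)/n$.
\end{lemma}

\subsection{Arbitrarily slow rates}

\begin{lemma}[\textbf{Arbitrarily slow rates}]\label{lem:slow}
A class with an infinite NL tree requires arbitrarily slow rates.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Remark~\ref{rem:nest}, exactly one of the five combinatorial conditions holds. Lemmas~\ref{lem:exp-low}--\ref{lem:slow} show that each condition implies the corresponding statement about rates. The five statements about rates are mutually exclusive, so the converses follow.
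\end{proof}

\section{Unknown channels and further consequences}\label{sec:further}

\begin{lemma}[\textbf{Lower bounds for an unknown channel}]\label{lem:unk-low}
With an unknown channel, $\cH$ is not learnable faster than $1/n$. If some coarsening has an infinite star tree, then $\cH$ is not learnable faster than $\log(n)/n$. If $\cH$ has an infinite NL tree, then it requires arbitrarily slow rates.
\end{lemma}

\begin{lemma}[\textbf{Upper bounds for an unknown channel}]\label{lem:unk-up}
With an unknown channel, $\cH$ is learnable at rate $\log(n)/n$ if it has no infinite NL tree. It is learnable at rate $1/n$ if no coarsening has an infinite star tree.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Exactly one of the three conditions holds, and the two lemmas give the corresponding rate. The converses again follow by mutual exclusion.
\end{proof}

Example~\ref{ex:coarse} in Appendix~\ref{app:examples} shows that the coarsenings cannot be dropped from the statement. We now return to a known channel, and write $W_h$ for the predictor $x\mapsto W_{h(x)}$.

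\begin{proposition}[\textbf{Misspecified distributions}]\label{prop:agn}
The learners in Lemmas~\ref{lem:near-up}, \ref{lem:lin-up} and~\ref{lem:log-up} can be chosen so that $\E\,\kl_P(\hat p_n)\to0$ for every distribution $P$. Their rates then bound $\E\,\kl_P(\hat p_n)-\inf_{h\in\cH}\kl_P(W_h)$ from above for every $P$.
\end{proposition}

\begin{proposition}[\textbf{Uniform rates}]\label{prop:minimax}
Let $|\cH|>K$. The minimax risk over realizable distributions is $\Theta(1/n)$ if the stars of $\cH$ have bounded size. It is $\Theta(\log(n)/n)$ if the cubes have bounded size and the stars do not. Otherwise it is $\Theta(1)$.
\end{proposition}

\section{Conclusion and Future Directions}

We have classified the optimal learning curves under logarithmic loss for concept classes with finitely many values. There are five curves for a known channel and three for an unknown one. Our learners are not computationally efficient, and we have not tried to find the best constants. Proposition~\ref{prop:agn} leaves open when the exact rate $e^{-n}$ survives misspecification. For general classes of probabilistic predictors, smoothness classes suggest a continuum of rates, and it would be interesting to characterize those that are learnable at rate $1/n$. Infinite label sets are another open direction.

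\appendix

\section{Preliminaries}\label{app:prelim}

\textbf{Measurability.} As in \citet{bousquet21}, $\cX$ is a Polish space and $\cH=\{h_\theta:\theta\in\Theta\}$, where $\Theta$ is Polish and $(\theta,x)\mapsto h_\theta(x)$ is Borel. Targets are Borel, and learners are universally measurable. A condition of the form ``some $h\in\cH$ takes given values at given points'' is analytic, and hence universally measurable.

\textbf{Notation.} Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\dH$ is the Hamming distance. In universal upper bounds, the constants $C,c>0$ and those implicit in $O(\cdot)$ may depend on $P$. In a sequence of points, the $j$th \emph{batch of size $t$} consists of positions $(j-1)t+1,\dots,jt$. An incomplete last batch is discarded. For a channel with distinct rows, let $w_0$ be its smallest positive entry, and put
\[
\delta:=\min_{a\ne b}\|W_a-W_b\|,\qquad \epsilon_0:=\delta^2/8 .
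\]

\textbf{Two inequalities.} For a distribution $q$ on $\cY$, let $\rd(q)\in[K]$ index a row nearest to $q$. If $\rd(q)\ne a$, then $\|q-W_a\|\ge\delta/2$. Pinsker's inequality gives
\begin{equation}\label{eq:round}
\KL(W_a\|q)\ge\epsilon_0\,\ind\{\rd(q)\ne a\}.
\end{equation}
For probability measures $Q,Q'$ and an event $A$, data processing gives
\begin{equation}\label{eq:dp}
\KL(Q\|Q')\ge Q(A)\log\frac1{Q'(A)}-\log2 .
\end{equation}

\textbf{Simple functions.} A function on $\cX$ is \emph{simple} if it takes finitely many values and its level sets lie in the algebra generated by a fixed countable base of $\cX$. This algebra is countable, and under every $\mu$ it approximates every Borel set in measure.

\begin{definition}[\textbf{Rule}]\label{def:rule}
Fix a type of tree. A \underline{rule of order $k$} is a universally measurable map $\phi$ that assigns to each split of size $k$ one of the edges $I$ permitted by that type. Littlestone rules have order $1$. The rule \underline{forbids} a tuple $(x_i,v_i)_{i\le k}$ if the tuple is the $\phi(\xi)$-labeling of some split $\xi$ with points $x_1,\dots,x_k$. It is \underline{valid} for $(\mu,f)$ if $(X_i,f(X_i))_{i\le k}$ is almost surely not forbidden, for independent $X_i\sim\mu$.
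\end{definition}

For $x\in\cX^m$, let $F_\phi(x)$ be the set of $v\in[K]^m$ such that no sequence of $k$ distinct indices gives a forbidden tuple $(x_{i_l},v_{i_l})_{l\le k}$. The following facts are immediate from the definition.
\begin{itemize}
\item $F_\phi$ is \emph{equivariant}: permuting $x$ permutes the coordinates of $F_\phi(x)$ in the same way.
\item If $\phi$ is valid and $X\sim\mu^m$, then $(f(X_i))_{i\le m}\in F_\phi(X)$ almost surely.
\item Viewed as a class of functions on $[m]$, $F_\phi(x)$ has no star on $k$ distinct indices if $\phi$ is a star rule. It has no cube on $k$ distinct indices if $\phi$ is an NL rule.
\end{itemize}

\section{Detailed examples}\label{app:examples}

\textbf{Examples~\ref{ex:exp} and~\ref{ex:near}.} An infinite Littlestone tree or eluder sequence requires infinitely many concepts, so Lemma~\ref{lem:exp-up} covers finite classes. For singletons, one point of value $1$ determines the concept. Hence there is no infinite Littlestone tree, and an infinite eluder sequence must have $a_i=0$ throughout. It follows that an infinite masked eluder sequence exists if and only if $1$ is masked by $0$. This fails in Example~\ref{ex:exp} and holds in Example~\ref{ex:near}.

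\textbf{Example~\ref{ex:lin}.} Bisection gives an infinite Littlestone tree. A binary class that is linearly ordered by inclusion has no star of size $3$, because two of the three indices have the same $a_i$, and their labelings are incomparable. The intervals that contain a given point are linearly ordered on each side of it, so their stars have size at most $4$. In a star tree, some edge at depth $2$ gives a point the value $1$, and the tree cannot continue forever below that edge. On the other hand, disjoint intervals give stars of every size, so Proposition~\ref{prop:minimax} gives the minimax claim.

\textbf{Example~\ref{ex:log}.} Halfplanes have VC dimension $3$, and hence no infinite NL tree. Consider the concepts $(u,v)\mapsto\ind\{v\ge\alpha u+\beta\}$ with $(\alpha,\beta)$ in a nonempty open set $O$, and pick $(\alpha_0,\beta_0)\in O$. For $i,j\in[t]$, take the points $(i,\alpha_0i+\beta_0+\epsilon i^2)$ and the lines
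\[
v=\alpha_0u+\beta_0+\epsilon(2ju-j^2+\tfrac12).
\]
The height of point $i$ above line $j$ is $\epsilon((i-j)^2-\frac12)$, which is negative for $i=j$ and positive otherwise. For small $\epsilon>0$, all these lines have parameters in $O$. We obtain a star of size $t$, each of whose labelings holds on a nonempty open subset of $O$. Recursion gives an infinite star tree.

\textbf{Example~\ref{ex:slow}.} Using $t$ new points at depth $t$ gives an infinite NL tree.

\begin{example}[\textbf{Coarsenings matter}]\label{ex:coarse}
Let $K=4$, and consider the concepts $(u,v)\mapsto(\ind\{u\ge\alpha\},\ind\{v\ge\beta\})$. Each coordinate is a linearly ordered class, so stars have size at most $4$. The coarsening that takes the product of the coordinates is the class of quadrants. Among the points $(\alpha_0+\epsilon i,\beta_0-\epsilon i)$, the quadrant with corner $(\alpha_0+\epsilon(j-\frac12),\beta_0-\epsilon(j+\frac12))$ contains only the $j$th. The recursion used for halfplanes gives an infinite star tree. Thus the exact rate is $1/n$ for every known channel with distinct rows, and $\log(n)/n$ for an unknown channel.
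\end{example}

\section{Proofs}\label{app:proofs}

The proofs use the technical lemmas of Appendix~\ref{app:tech}, which do not depend on this appendix.

\subsection{Exponential and near-exponential rates}

\begin{proof}[Proof of Lemma~\ref{lem:exp-low}]
Fix a point $x$. Since $|\cH|>K$, two concepts have the same value $a$ at $x$ and differ at some $x'$. Let $\mu$ be uniform on $\{x,x'\}$, and choose $y$ with $W_a(y)>0$. Under either concept as target, the sample consists of $n$ copies of $(x,y)$ with probability at least $(w_0/2)^n$. On this sample, $\rd(\hat p_n(x'))$ is wrong for one of the targets. By \eqref{eq:round}, the expected risk for that target is at least $\frac{\epsilon_0}2(w_0/2)^n$. One of the two targets plays this role for infinitely many $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:near-low}]
\citet{hm26} use an eluder sequence for the analogous agnostic bound. Here the distributions must be realizable through a fixed channel, and masking keeps the divergences between them finite.

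Let $(x_i,a_i)$ and $h_i$ be as in the definition, and put $b_i=h_i(x_i)$. The points are distinct: if $x_i=x_j$ with $j<i$, then $h_{i+1}$ shows that $a_i=a_j$, while $h_i$ shows that $b_i=a_j$. Let $P$ give $x_i$ mass $2^{-i}$ and target value $a_i$. It is realizable, because $\mu(h_i\ne f)\le2^{-i+1}$. Let $P_k$ have target $h_k$, and let its marginal be $\mu$ conditioned on $\{x_1,\dots,x_k\}$. Since $b_k$ is masked by $a_k$, we have $\KL(W_{b_k}\|W_{a_k})\le\log(1/w_0)$. Therefore
\[
D_k:=\KL(P_k\|P)\le\log\frac1{1-2^{-k}}+\frac{2^{-k}}{1-2^{-k}}\log\frac1{w_0}\longrightarrow0 .
\]
Fix $k$, and let $A_n$ be the event $\rd(\hat p_n(x_k))=b_k$. The expected risk under $P_k$ tends to zero, so \eqref{eq:round} gives $P_k^n(A_n)\ge1/2$ for large $n$. By \eqref{eq:dp}, $P^n(A_n)\ge\frac14e^{-2nD_k}$. Applying \eqref{eq:round} under $P$ gives
\[
\E\,\kl_P(\hat p_n)\ge2^{-k-2}\epsilon_0\,e^{-2nD_k}\quad\text{for all large }n .
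\]
Thus the limit inferior in the lemma is at least $-2D_k$ for every $k$.
\end{proof}

\begin{proof}[Proof of Lemmas~\ref{lem:exp-up} and~\ref{lem:near-up}]
Put $\tau_n=((\psi(n)+\log n)/n)^{1/3}$, taking $\psi=0$ for Lemma~\ref{lem:exp-up}. Then $\tau_n\to0$ and $n\tau_n^2/(\psi(n)+\log n)\to\infty$. Divide the sample into two parts of size $N=\lfloor n/2\rfloor$.

\emph{Step 1: the test.} Let $(X_i,Y_i)_{i\le N}$ be the second part. For $g:\cX\to[K]$, let $L(g)=\E\|W_{g(X)}-e_Y\|^2$, where $e_y$ is the point mass at $y$. Let $\hat L(g)$ be its empirical version. The summands lie in $[0,2]$, and
\[
L(g)-L(f)=\E\|W_{g(X)}-W_{f(X)}\|^2\ge\delta^2\mu(g\ne f).
\]
Enumerate the simple functions $\cX\to[K]$ as $g_1,g_2,\dots$. Then $\alpha_N:=\min_{j\le N}L(g_j)-L(f)$ is nonnegative and tends to zero. Put $\hat e(g)=\hat L(g)-\min_{j\le N}\hat L(g_j)$. For fixed $g$ and $s>0$, Hoeffding's inequality gives
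\begin{equation}\label{eq:hoef}
\Prob\Big(\big|\hat e(g)-\big(L(g)-L(f)-\alpha_N\big)\big|>2s\Big)\le2(N+1)e^{-Ns^2/2}.
\end{equation}
Define
\[
\hat r(g):=\min\Big\{\tfrac1N\big|\{i:h(X_i)\ne g(X_i)\}\big| \;:\; h\in\cH,\ h(X_i)\text{ is masked by }g(X_i)\text{ for some }i\Big\},
\]
with $\hat r(g)=1$ if there is no such $h$. We \emph{accept} $g$ if
\[
W_{g(X_i)}(Y_i)>0\ \text{ for all }i\le N\qquad\text{and}\qquad\hat e(g)\le\max\{\tau_n,\ \delta^2\hat r(g)/4\}.
\]

\begin{claim}\label{cl:test}
Fix a realizable $P$ and $\kappa>0$. There are $C,c>0$ such that the following hold for every fixed $g$.
\begin{itemize}
\item[(a)] If $\mu(g\ne f)\ge\kappa$, then $g$ is accepted with probability at most $Ce^{-cn}$.
\item[(b)] If $\mu(g\ne f)=0$, then $g$ is rejected with probability at most $2(N+1)e^{-N\tau_n^2/8}$.
\item[(c)] If $\mu(g\ne f)=0$ and there is no infinite masked eluder sequence, then $g$ is rejected with probability at most $Ce^{-cn}$.
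\end{itemize}
\end{claim}

For (a), let $\rho=\mu(g\ne f)$, and let $M$ be the set of $x$ for which $f(x)$ is masked by $g(x)$. Suppose first that $\mu(M)\le\rho/2$. Then each example satisfies $W_{g(X_i)}(Y_i)=0$ with probability at least $w_0\kappa/2$, and (a) follows.

Suppose instead that $\mu(M)>\rho/2$. Outside an event of probability $Ce^{-cn}$, the sample meets $M$, and $f$ and $g$ differ on at most $2\rho N$ sample points. By realizability, almost surely some $h\in\cH$ agrees with $f$ on the whole sample. Hence $\hat r(g)\le2\rho$, and for large $n$ the acceptance threshold is at most $\delta^2\rho/2$. Apply \eqref{eq:hoef} with $s=\delta^2\kappa/8$. Once $\alpha_N<\delta^2\kappa/4$, it gives $\hat e(g)>\delta^2\rho/2$ outside an event of exponentially small probability. This proves (a).

For (b), the first acceptance condition holds almost surely, and we apply \eqref{eq:hoef} with $s=\tau_n/2$.

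For (c), associate with a finite list $S$ of points the set
\[
U(S):=\{x:\text{some }h\in\cH\text{ agrees with }f\text{ on }S\text{ and has }h(x)\text{ masked by }f(x)\}.
\]
This set shrinks as $S$ grows. Read an infinite i.i.d.\ sequence from $\mu$, starting with an empty list, and append a point whenever it lies in the current $U(S)$. The list stops growing, since otherwise its points and their $f$-values would form an infinite masked eluder sequence. On the other hand, a list with $\mu(U(S))>0$ almost surely grows again. So the final list almost surely has $\mu(U(S))=0$.

Call a batch $S$ \emph{null} if $\mu(U(S))=0$. By the preceding paragraph, there is $t_1$ such that a batch of size $t_1$ is null with probability at least $1/2$. Outside an event of probability $Ce^{-cn}$, at least a quarter of the $\lfloor N/t_1\rfloor$ batches of $X_1,\dots,X_N$ are null. Almost surely, no $X_i$ lies in $U(S)$ for a null batch $S$: the points of $S$ are excluded by definition, and the other points are independent of $S$. Consequently, every $h$ in the definition of $\hat r(f)$ differs from $f$ somewhere in each null batch. For $N\ge t_1$ this gives $\hat r(g)=\hat r(f)\ge1/(8t_1)$. Now (c) follows from \eqref{eq:hoef} with $s=\delta^2/(64t_1)$.

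\emph{Step 2: the learner.} Take the Littlestone rules $\phi_z$ from Lemma~\ref{lem:rules}. At each point $x$, such a rule forbids at least one of any two distinct values, so at most one value is allowed. Let $g_z(x)$ be that value, or $1$ if there is none. If $\phi_z$ is valid, then $g_z=f$ almost everywhere.

For each $t\le N$, divide the points of the first part into batches of size $t$. The \emph{candidates} of a batch are the functions $g_z$, for all $K^t$ ways $z$ of assigning values to its points. If some candidate is accepted, the batch \emph{nominates} the first accepted one. Let $\hat t$ be the least $t$ for which at least two thirds of the batches make a nomination. Let $\hat f$ be the pointwise plurality vote of their nominees, or a constant if there is no such $t$. The learner outputs
\[
\hat p_n(y\mid x)=(1-e^{-n})\,W_{\hat f(x)}(y)+e^{-n}/|\cY| .
\]

\emph{Step 3: the risk.} Call a candidate \emph{correct} if it equals $f$ almost everywhere. By Lemma~\ref{lem:rules}, there is $t_0$ such that a batch of size $t_0$ has a correct candidate with probability at least $0.9$. Call a batch \emph{ambiguous} if it has a candidate with $0<\mu(g_z\ne f)<\kappa$. Each batch has finitely many candidates. We can therefore fix $\kappa>0$ so that, for each $t\le t_0$, a batch of size $t$ is ambiguous with probability at most $0.05$. Consider the following events.
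\begin{itemize}
\item At least two thirds of the batches of size $t_0$ have a correct candidate.
\item For each $t\le t_0$, at most one tenth of the batches of size $t$ are ambiguous.
\item Among the $O(n)$ candidates from batches of size at most $t_0$, all correct ones are accepted, and all those with $\mu(g_z\ne f)\ge\kappa$ are rejected.
\end{itemize}
By Hoeffding's inequality, the first two events fail with probability at most $Ce^{-cn}$. The candidates are independent of the second part of the sample. So the third event fails with probability at most $Cn(e^{-cn}+\zeta_n)$, where $\zeta_n$ is the bound in Claim~\ref{cl:test}(b) or (c).

If all three events hold, then $\hat t\le t_0$. Moreover, a fraction at least $\frac23-\frac1{10}>\frac12$ of the batches of size $\hat t$ nominate a correct candidate. Then $\hat f=f$ almost everywhere, and the risk is at most $-\log(1-e^{-n})\le2e^{-n}$. In every case the risk is at most $n+\log|\cY|$. Hence
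\[
\E\,\kl_P(\hat p_n)\le2e^{-n}+Cn^2(e^{-cn}+\zeta_n).
\]
Part (c) of the claim gives Lemma~\ref{lem:exp-up}. Part (b) and the choice of $\tau_n$ give Lemma~\ref{lem:near-up}.
\end{proof}

\subsection{Lower bounds from trees}

\begin{proof}[Proof of Lemmas~\ref{lem:lin-low}, \ref{lem:log-low} and~\ref{lem:slow}]
Fix a learner and an infinite tree. For Lemma~\ref{lem:slow}, also fix $R(n)\to0$. We choose depths $2\le t_1<t_2<\cdots$ and masses $\pi_1,\pi_2,\dots$ recursively, starting with $\pi_1=1/4$.

Each node at depth $t_j$ has $k_j$ \emph{active} indices. In a Littlestone or NL tree, all indices are active. In a star tree, we choose $k_j=\lceil t_j/K^2\rceil$ indices that share the same pair $(a_i,b_i)$. Apply Lemma~\ref{lem:node} to the active part of the split with $\pi=\pi_j$, using case (a) for Littlestone and NL trees, and case (b) or (c) for star trees. Let $n_j$ be the largest sample size that it permits, and let $\lambda_j$ be the lower bound that it gives. These numbers depend on the node only through which case applies.

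Given $\pi_j$, choose $t_j$ as follows. Here $c'>0$ depends only on $W$.
\begin{itemize}
\item In a Littlestone tree, take $t_j=j+1$. Then $n_j=\lfloor1/(2\pi_j)\rfloor$ and $\lambda_j=\epsilon_0\pi_j/8\ge c'/n_j$.
\item In a star tree, take $t_j$ so large that $k_j\ge\max\{k_0,1/\pi_j\}$ and $n_j\ge j$ in both cases. In both cases $n_j\le k_j^3$, and $n_j\lambda_j$ is at least a constant multiple of $\log k_j$. So $\lambda_j\ge c'\log(n_j)/n_j$.
\item In an NL tree, we have $n_j=\lfloor t_j/(2\pi_j)\rfloor$ and $\lambda_j=\epsilon_0\pi_j/8$. Take $t_j$ so large that $\lambda_j\ge R(n_j)$.
\end{itemize}
Then choose $0<\pi_{j+1}\le\pi_j/2$ with $\pi_{j+1}\le1/(32n_j)$ for each possible value of $n_j$. It follows that $n_j\sum_{l>j}\pi_l\le1/16$, and that $n_j\to\infty$.

Draw a branch $\omega$ by choosing a uniformly random edge at each node. At the depths $t_j$ of a star tree, choose only among the active indices. Let $P_\omega$ spread mass $\pi_j$ uniformly over the active indices of the node visited at depth $t_j$, and put the remaining mass on the point of the root. Its target is given by the labelings along $\omega$. A concept that agrees with the first $t_j$ labelings differs from the target on mass at most $\sum_{l>j}\pi_l$. So $P_\omega$ is realizable.

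Condition on the node at depth $t_j$, and draw $n_j$ examples. Replace each example drawn from a greater depth by a fixed example. This changes the sample with probability at most $1/16$, and the modified sample follows the experiment of Lemma~\ref{lem:node}. The loss $\Lambda$ in that lemma is at most the risk under $P_\omega$. Hence
\[
\Prob\big(\kl_{P_\omega}(\hat p_{n_j})\ge\lambda_j\big)\ge\tfrac18-\tfrac1{16}=\tfrac1{16},
\]
where the probability is over the branch and the sample. Let $B_j$ be the set of branches for which the conditional probability of this event is at least $1/32$. Then $\Prob(B_j)\ge1/32$ for every $j$, and so $\Prob(\limsup_jB_j)\ge1/32$. Any branch in $\limsup_jB_j$ satisfies $\E\,\kl_{P_\omega}(\hat p_{n_j})\ge\lambda_j/32$ for infinitely many $j$. The three bounds on $\lambda_j$ give the three lemmas.
\end{proof}

\subsection{The $1/n$ and $\log(n)/n$ upper bounds}

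We first show that finding a valid rule costs only $O(1/n)$.

\begin{lemma}\label{lem:reduce}
Suppose that $\cH$ has no infinite tree of a given type, and that a learner $A^\phi$ is measurably associated with each rule $\phi$ of that type. Then there is a learner with the following property. For every $P$ and every $f$ with $\inf_{h\in\cH}\mu(h\ne f)=0$, there is $k$ such that
\[
\E\,\kl_P(\hat p_n)\le\sup_\phi\E\,\kl_P\big(A^\phi_{\lfloor n/3\rfloor}\big)+O(1/n).
\]
The supremum is over the rules of order at most $k$ that are valid for $(\mu,f)$.
\end{lemma}

\begin{proof}
Divide the sample into three parts of size $N=\lfloor n/3\rfloor$. For each $t,j$ with $tj\le N$, take the $j$th batch of size $t$ in the first part. For each of the $K^t$ assignments $z$ of values to its points, take the rule $\phi_z$ of Lemma~\ref{lem:rules}, and train $A^{\phi_z}$ on the second part. Give the resulting predictor weight $2^{-1-t-j}K^{-t}$. Add the uniform predictor with weight $1/2$, and combine all the predictors by Lemma~\ref{lem:mix} on the third part.

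Choose $t_0$ such that a batch of size $t_0$, labeled by $f$, gives a valid rule with probability at least $1/2$. Put $k=t_0+1$. Let $J$ be the index of the first batch of size $t_0$ that gives a valid rule in this way. If $J$ exists, then given the first part, the expected risk is at most the supremum in the statement plus
\[
\frac{(1+t_0+J)\log2+t_0\log K}{N+1}.
\]
Since $\Prob(J=j)\le2^{-(j-1)}$, this term contributes $O(1/n)$. The index $J$ fails to exist with probability at most $2^{-\lfloor N/t_0\rfloor}$. In that case, comparison with the uniform predictor bounds the conditional expected risk by $\log|\cY|+\log2$.
\end{proof}

\begin{proof}[Proof of Lemmas~\ref{lem:lin-up} and~\ref{lem:log-up}]
Given $N\ge2$ examples, put $m=2\lfloor N/2\rfloor$. Let $A^\phi$ be the learner of Lemma~\ref{lem:post} for
\[
G(x)=\{(W_{v_i})_{i\le m}:v\in F_\phi(x)\}.
\]
If $\phi$ is valid, we may take $g=\eta$ in that lemma. Writing $u=(f(X_i))_{i\le m}$, we obtain
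\begin{equation}\label{eq:local}
\E\,\kl_P(A^\phi_N)\le\frac4m\log\E\sum_{v\in F_\phi(X)}e^{-\delta^2\dH(u,v)/16}.
\end{equation}
For a star rule of order at most $k$, Lemma~\ref{lem:count}(a) bounds the sum by
\[
\sum_{s\ge0}(1+kKs)^k\,e^{-\delta^2s/16},
\]
which is finite and does not depend on $m$. For an NL rule of order at most $k$, Lemma~\ref{lem:count}(b) bounds the sum by $(mK^2)^k$. The right side of \eqref{eq:local} is therefore $O(1/m)$ in the first case and $O(\log(m)/m)$ in the second. Both lemmas now follow from Lemma~\ref{lem:reduce}.
\end{proof}

\subsection{Omitted proofs in Section~\ref{sec:further}}

\begin{proof}[Proof of Lemma~\ref{lem:unk-low}]
Let $\mu$ be a point mass, and let all rows equal the Bernoulli law $B_\theta$ on two fixed labels. We may assume that the learner predicts only these two labels. Mix its $n$th prediction with the uniform law on them, using weight $2^{-n-1}$. This raises the risk by at most $2^{-n}$ and makes it finite. Call the new expected risk $R_\theta(n)$. By the chain rule, the successive predictions define laws $Q_N$ on label sequences with $\KL(B_\theta^N\|Q_N)=\sum_{n<N}R_\theta(n)$. By the lower bound of \citet{rissanen86}, any such laws satisfy
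\[
\limsup_{N\to\infty}\frac{\KL(B_\theta^N\|Q_N)}{\log N}\ge\frac12\quad\text{for Lebesgue-almost every }\theta .
\]
For such a $\theta$ we have $\limsup_nnR_\theta(n)\ge1/2$, which proves the first assertion.

Suppose next that $\sigma\circ\cH$ has an infinite star tree. Choose a channel $W'$ on $[K']$ with distinct rows, and apply Lemma~\ref{lem:log-low} to $(\sigma\circ\cH,W')$. The distribution constructed in its proof is concentrated on countably many atoms, and its target $f'$ satisfies $\mu(\sigma\circ h_j\ne f')\to0$ for some $h_j\in\cH$. Along a subsequence, $h_j$ converges at every atom to a function $f$. Then $\inf_{h\in\cH}\mu(h\ne f)=0$ and $\sigma\circ f=f'$ almost everywhere. So the distribution is realizable for $\cH$ with the channel $W_a=W'_{\sigma(a)}$.

The last assertion is Lemma~\ref{lem:slow}, applied to any channel with distinct rows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unk-up}]
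Let $\Gamma_m$ be the set of distributions on $\cY$ whose entries are multiples of $1/\lceil\sqrt m\rceil$. Its size is polynomial in $m$. We need two facts about a fixed distribution $q$ on $\cY$.

First, rounding down the cumulative sums of $q$ gives $q'\in\Gamma_m$ that vanishes wherever $q$ does and is within $m^{-1/2}$ of $q$ in each entry. Hence, for large $m$,
\begin{equation}\label{eq:grid1}
\KL(q\|q')\le\sum_{y:q(y)>0}\frac{(q(y)-q'(y))^2}{q'(y)}=O(1/m).
\end{equation}
Second, since $\lceil\sqrt m\rceil^2\le4m$, for each $c>0$ we have
\begin{equation}\label{eq:grid2}
\sum_{q'\in\Gamma_m}e^{-cm\|q'-q\|^2}\le\Big(\sup_{s\in\mathbb R}\sum_{j\in\mathbb Z}e^{-c(j-s)^2/4}\Big)^{|\cY|}=O(1).
\end{equation}
For a rule $\phi$ with values in $[K']$, and with $m$ as in the previous subsection, let $A^\phi$ be the learner of Lemma~\ref{lem:post} for
\[
G(x)=\{(V_{v_i})_{i\le m}:v\in F_\phi(x),\ V\in\Gamma_m^{K'}\}.
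\]

\emph{The rate $\log(n)/n$.} Use NL rules for $\cH$, with $K'=K$. For a valid rule of order at most $k$, the size of $G(x)$ is polynomial in $m$. By \eqref{eq:grid1}, some $V\in\Gamma_m^K$ has $\kl_P(V_f)=O(1/m)$. Apply Lemma~\ref{lem:post} with $g=V_f$, and then Lemma~\ref{lem:reduce}.

\emph{The rate $1/n$.} For each coarsening, form the learner of Lemma~\ref{lem:reduce} from star rules and the learners $A^\phi$. When $K'=1$ no rule is needed, and $F_\phi(x)$ consists of the constant vector. Train these finitely many learners on half of the sample, and combine them with equal weights by Lemma~\ref{lem:mix} on the other half. It suffices to show that, for each realizable $P$, one of them has expected risk $O(1/n)$.

Among the values that $f$ takes with positive probability, merge those with equal rows. Add each remaining value to one of the resulting groups. This defines a map $\sigma$, a target $f'=\sigma\circ f$ and a channel $W'$ with distinct rows, such that $\eta=W'_{f'}$ almost everywhere. For some $\beta>0$, each value of $f'$ has probability at least $2\beta$. Let $\delta'$ be the least distance between rows of $W'$, with $\delta'=1$ if $K'=1$.

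Let $\phi$ be a star rule of order at most $k$ that is valid for $(\mu,f')$, and put $u=(f'(X_i))_{i\le m}$. By \eqref{eq:grid1} and Lemmas~\ref{lem:post} and~\ref{lem:reduce}, it remains to show, uniformly in $\phi$, that
\begin{equation}\label{eq:sum}
\E\sum_{v\in F_\phi(X)}\ \sum_{V\in\Gamma_m^{K'}}e^{-T(v,V)/16}=O(1),\qquad T(v,V):=\sum_{i\le m}\|V_{v_i}-W'_{u_i}\|^2 .
\end{equation}
The number of terms is polynomial in $m$, by Lemma~\ref{lem:count}(a) with radius $m$. We may therefore ignore the event, of exponentially small probability, that some value occurs fewer than $\beta m$ times in $u$.

Given $v$, let $\chi(a)$ be a most frequent value of $v_i$ among the indices with $u_i=a$. It occurs at least $\beta m/K'$ times among them. If $\|V_{\chi(a)}-W'_a\|\ge\delta'/3$ for some $a$, then $T(v,V)\ge cm$, and all such terms together contribute $o(1)$. For the remaining terms, $\chi$ is injective, and hence a permutation of $[K']$. An index with $v_i\ne\chi(u_i)$ then has $v_i=\chi(a)$ for some $a\ne u_i$, so $\|V_{v_i}-W'_{u_i}\|\ge2\delta'/3$. Thus
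\[
T(v,V)\ge\frac{\beta m}{K'}\sum_a\|V_{\chi(a)}-W'_a\|^2+\frac{4(\delta')^2}9\,\dH(v,\chi\circ u).
\]
For each of the $K'!$ permutations, the resulting upper bound factors into a sum over $V$ and a sum over $v$. The first is bounded by \eqref{eq:grid2}. The second is bounded by Lemma~\ref{lem:count}(a), applied with center $\chi\circ u$. This proves \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:agn}]
Enumerate the simple predictors with positive rational entries as $p_1,p_2,\dots$. We claim that $\inf_j\kl_P(p_j)=0$ for every $P$. The predictor $(1-\epsilon)\eta+\epsilon/|\cY|$ has risk at most $-\log(1-\epsilon)$. It can be approximated in $L_1(\mu)$ by predictors $p_j$ whose entries are at least $\epsilon/(2|\cY|)$, and the logarithm is Lipschitz on that range. This proves the claim.

Train the original learner on half of the sample. For Lemma~\ref{lem:near-up}, use the learner for the function $n\mapsto\max\{\psi(2n),\psi(2n+1)\}$. For the other two lemmas, set $\psi=0$. Put $\gamma_n=\frac12e^{-\psi(n)}$. Apply Lemma~\ref{lem:mix} on the other half, with weight $1-\gamma_n$ for the trained predictor and weight $\gamma_n2^{-j}$ for $p_j$. This adds at most $2\gamma_n$ to the expected risk of the trained predictor, so the rate is preserved. Since $\log(1/\gamma_n)=o(n)$, the expected risk tends to zero for every $P$.

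Finally, suppose that $\inf_h\kl_P(W_h)=0$. By Pinsker's inequality, $\eta$ is then an almost everywhere limit of predictors $W_h$. There are finitely many rows and they are distinct, so $P$ is realizable. For any other $P$ the infimum is positive, and the difference in the statement is eventually negative.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
For the first two upper bounds, use \eqref{eq:local} with $F_\phi(x)$ replaced by the restriction of $\cH$ to $x$. For the third, use the uniform predictor.

The lower bounds follow from Lemma~\ref{lem:node}. For $1/n$, take the two concepts in the proof of Lemma~\ref{lem:exp-low}. Use case (a) at $x'$ with $k=1$ and $\pi=1/(2n)$, and put the remaining mass on $x$. If there are arbitrarily large stars, then for some pair $(a,b)$ there are stars of every size in which all $(a_i,b_i)$ equal $(a,b)$. Take $\pi=1$, with $k=4n$ in case (b) and $k=\lceil2n/(c_0\log n)\rceil$ in case (c). For large $n$, either choice gives a lower bound of order $\log(n)/n$. If there are arbitrarily large cubes, use case (a) with $\pi=1$ and $k=2n$.
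\end{proof}

\section{Technical lemmas}\label{app:tech}

The first lemma is the pattern-avoidance construction of \citet{bousquet21}, stated for all three types of tree. We use their Theorem~B.1 in the following form. Consider an infinite game in which the first player moves in Polish spaces and the second moves in countable sets. Suppose that the winning set of the second player is coanalytic, and that each of its wins is decided after finitely many rounds. Then either the first player has a winning strategy, or the second has a universally measurable one.

\begin{lemma}[\textbf{Valid rules}]\label{lem:rules}
Let $K\ge2$, and suppose that $\cH$ has no infinite tree of a given type. Then each $z\in(\cX\times[K])^t$ can be assigned a rule $\phi_z$ of that type and of order at most $t+1$, with $(z,\xi)\mapsto\phi_z(\xi)$ universally measurable, so that the following holds. If $\inf_{h\in\cH}\mu(h\ne f)=0$ and $z=(X_i,f(X_i))_{i\le t}$ for independent $X_i\sim\mu$, then $\Prob(\phi_z\text{ is valid})\to1$ as $t\to\infty$.
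\end{lemma}

\begin{proof}
In round $j$ of a game, the first player presents a split of the size prescribed for depth $j$, and the second player selects a permitted edge. The second player wins once no concept agrees with all the selected labelings. The complement of this winning set is a countable intersection of analytic sets, and so it is analytic. A winning strategy for the first player is an infinite tree. Hence the second player has a universally measurable winning strategy. After any history, its response to the next split is a rule.

Start with the empty history. Read $z$ in consecutive blocks, each as long as the order of the current rule. If the rule forbids the block, append to the history the first split that witnesses this, together with the response. Otherwise keep the history. Let $\phi_z$ be the current rule when no complete block remains. Each extension uses at least one point, so the order is at most $t+1$.

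Run this procedure on the infinite sequence $(X_i,f(X_i))_{i\ge1}$. A concept $h$ differs from $f$ on the first $t$ points with probability at most $t\mu(h\ne f)$. So almost surely every prefix agrees with some concept. The selected labelings are blocks of this sequence, and the strategy is winning. Therefore the history is almost surely extended only finitely often.

When a rule is adopted, the later blocks are independent of the past. If the rule is not valid, each of them is forbidden with the same positive probability, so the rule is almost surely replaced. Thus, almost surely, a final rule is reached in finite time and is valid.
\end{proof}

Part (a) of the next lemma combines two arguments of \citet{hy15}, which relate the star number to disagreement regions and to teaching sets. Part (b) is the lemma of \citet{natarajan89}.

\begin{lemma}[\textbf{Counting patterns}]\label{lem:count}
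Let $F\subseteq[K]^m$.
\begin{itemize}
\item[(a)] If $F$ has no star on $k$ distinct indices, then for every $u\in[K]^m$ and $s\ge0$, at most $(1+kKs)^k$ members of $F$ lie within Hamming distance $s$ of $u$.
\item[(b)] If $F$ has no cube on $k$ distinct indices, then $|F|\le(mK^2)^k$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of (a)]
Let $B$ be the set to be counted, and let $D$ be the union of the sets $\{i:v_i\ne u_i\}$ over $v\in B$. Take a minimal subfamily of these sets that covers $D$. Each member has an index that lies in no other member. These indices form a star with $a_i=u_i$. So the subfamily has fewer than $k$ members, and $|D|\le ks$.

For $v\in B$, take a minimal $T\subseteq D$ such that no other member of $B$ agrees with $v$ on $T$. By minimality, for each $i\in T$ some member of $B$ agrees with $v$ on $T\setminus\{i\}$ and differs from it at $i$. So $T$ forms a star with $a_i=v_i$, and $|T|<k$. Each $v\in B$ is thus determined by fewer than $k$ pairs from $D\times[K]$, which gives $|B|\le(1+K|D|)^k$.
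\end{proof}

\begin{lemma}[\textbf{Posterior averaging}]\label{lem:post}
Let $m=2r$. For $x\in\cX^m$, let $G(x)$ be a subset of a fixed finite set of $m$-tuples of distributions on $\cY$. Suppose that $G$ is universally measurable and equivariant. There is a learner, using $m-1$ examples, with the following property. For every $P$ and every predictor $g$ such that $(g(X_i))_{i\le m}\in G(X)$ almost surely for $X\sim\mu^m$,
\[
\E\,\kl_P(\hat p)\le2\,\kl_P(g)+\frac4m\log\E\sum_{q\in G(X)}\exp\Big(-\frac1{16}\sum_{i\le m}\|q_i-\eta(X_i)\|^2\Big).
\]
\end{lemma}

\begin{proof}
For $r\le j<m$ and a test point $x$, let $G_j=G(X_1,\dots,X_j,x,X_{j+1},\dots,X_{m-1})$, and put
\[
p_j(y\mid x)=\frac{\sum_{q\in G_j}q_{j+1}(y)\prod_{i\le j}q_i(Y_i)}{\sum_{q\in G_j}\prod_{i\le j}q_i(Y_i)} .
\]
Use the uniform distribution if the denominator is zero. The learner outputs $\hat p=\frac1r\sum_{j=r}^{m-1}p_j$.

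We may assume that $\kl_P(g)<\infty$. For an i.i.d.\ sample $(X_i,Y_i)_{i\le m}$, define
\[
Z_j=\sum_{q\in G(X)}\prod_{i\le j}\frac{q_i(Y_i)}{\eta(Y_i\mid X_i)} .
\]
The term that corresponds to $g$ gives $\E\log Z_j\ge-j\,\kl_P(g)$. Also $\E Z_j\le\max_x|G(x)|$, so $\log Z_j$ is integrable. Inserting an independent test example at position $j+1$ of the training sample produces an i.i.d.\ sample of length $m$. On that sample, $Z_j/Z_{j+1}$ is the ratio of the probabilities that $\eta$ and $p_j$ give to the test label. So $\E\,\kl_P(p_j)=\E\log Z_j-\E\log Z_{j+1}$. Convexity of the risk and Jensen's inequality give
\[
\E\,\kl_P(\hat p)\le\frac{\E\log Z_r-\E\log Z_m}{r}\le\frac2r\log\E\sqrt{Z_r}+2\,\kl_P(g).
\]

Let $\alpha_i(q)=\sum_y\sqrt{q_i(y)\,\eta(y\mid X_i)}$. By Cauchy--Schwarz, $\|q_i-\eta(X_i)\|_1^2\le8(1-\alpha_i(q))$, and so $\alpha_i(q)\le1-\frac18\|q_i-\eta(X_i)\|^2$. The square root is subadditive, and the labels are independent given $X$. Hence
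\[
\E\sqrt{Z_r}\le\E\sum_{q\in G(X)}\prod_{i\le r}\alpha_i(q).
\]
Since $X$ is exchangeable and $G$ is equivariant, the right side is unchanged if $[r]$ is replaced by any other $r$-subset of $[m]$. Average over all these subsets. By Maclaurin's inequality,
\[
\binom mr^{-1}\sum_{|A|=r}\prod_{i\in A}\alpha_i(q)\le\Big(\frac1m\sum_{i\le m}\alpha_i(q)\Big)^r\le\exp\Big(-\frac1{16}\sum_{i\le m}\|q_i-\eta(X_i)\|^2\Big).\qedhere
\]
\end{proof}

\begin{lemma}[\textbf{Progressive mixture}; \citealp{barron87,yang99,catoni04}]\label{lem:mix}
Let $p_1,p_2,\dots$ be predictors with positive weights $\gamma_j$ that sum to at most $1$. There is a learner, using $N$ examples, such that for every $P$,
\[
\E\,\kl_P(\hat p)\le\inf_j\Big\{\kl_P(p_j)+\frac{\log(1/\gamma_j)}{N+1}\Big\}.
\]
\end{lemma}

\begin{proof}
Average the posterior predictions after $0,1,\dots,N$ examples, for the prior proportional to $\gamma$. Put $Z_i=\sum_j\gamma_j\prod_{l\le i}p_j(Y_l\mid X_l)/\eta(Y_l\mid X_l)$. As in the previous proof, the expected risk is at most $(\log Z_0-\E\log Z_{N+1})/(N+1)$. Finally, $Z_0\le1$ and $\E\log Z_{N+1}\ge\log\gamma_j-(N+1)\kl_P(p_j)$ for every $j$.
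\end{proof}

\begin{lemma}[\textbf{Lower bound at one node}]\label{lem:node}
There are $c_0\in(0,1]$ and $k_0$, depending only on $W$, for which the following holds. Fix a split of size $k$ and $\pi\in(0,1]$. Let $I\subseteq[k]$ be random, and let $v_1,\dots,v_k$ be the values of the $I$-labeling. Given $I$, a learner receives $n$ independent examples. With probability $\pi$, an example is $(x_i,Y)$, where $i$ is uniform on $[k]$ and $Y\sim W_{v_i}$. Otherwise it is drawn from a law that does not depend on $I$. Put
\[
\Lambda=\frac\pi k\sum_{i\le k}\KL\big(W_{v_i}\,\|\,\hat p_n(x_i)\big).
\]
Then $\Prob(\Lambda\ge\lambda)\ge1/8$ in each of the following cases.
\begin{itemize}
\item[(a)] $I$ is a uniformly random subset, $n\le k/(2\pi)$, and $\lambda=\epsilon_0\pi/8$.
\end{itemize}
In the other two cases, $k\ge k_0$, all pairs $(a_i,b_i)$ equal $(a,b)$, and $I=\{J\}$ with $J$ uniform on $[k]$.
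\begin{itemize}
\item[(b)] $b$ is not masked by $a$, $n\le k/(4\pi)$, and $\lambda=c_0\pi\log(k)/k$.
\item[(c)] $b$ is masked by $a$, $n\le c_0k\log(k)/\pi$, and $\lambda=\epsilon_0\pi/k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Index $i$ is never drawn with probability at least $1-n\pi/k\ge1/2$. Given this event, the sample is independent of whether $i\in I$. So $\rd(\hat p_n(x_i))\ne v_i$ with probability at least $1/4$. The fraction of indices with a wrong rounding lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/8$. Now apply \eqref{eq:round}.

(b) Choose $y$ with $W_b(y)>0=W_a(y)$. Couple the sample with one generated from the $\emptyset$-labeling, independently of $J$, so that the two agree unless index $J$ is drawn. They differ with probability at most $n\pi/k\le1/4$. Let $q_i$ be the prediction at $x_i$ from the second sample. By data processing and \eqref{eq:dp},
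\[
\KL(W_a\|q_i)\ge-\log(1-q_i(y))\ge q_i(y),\qquad\KL(W_b\|q_i)\ge w_0\log\frac1{q_i(y)}-\log2 .
\]
If $\sum_iq_i(y)\ge\sqrt k$, then the divergences at the indices $i\ne J$ sum to at least $\sqrt k-1$. Otherwise at least half of the indices have $q_i(y)\le2/\sqrt k$. Since $J$ is independent of the $q_i$, the divergence at $J$ is then at least $w_0\log(\sqrt k/2)-\log2$ with conditional probability at least $1/2$. Both bounds exceed $c_0\log k$ if $c_0\le w_0/4$ and $k_0$ is large. Returning to the original sample gives $\Prob(\Lambda\ge\lambda)\ge\frac12-\frac14$.

(c) Given $J$, the divergence of the law of the sample from its law under the $\emptyset$-labeling is at most $\frac{n\pi}k\KL(W_b\|W_a)\le c_0\log(1/w_0)\log k$. For small $c_0$, the mutual information between $J$ and the sample is therefore at most $\frac14\log k$. By Fano's inequality, if $k\ge16$, then any estimate of $J$ is correct with probability at most $(\frac14\log k+\log2)/\log k\le1/2$. If $\rd(\hat p_n(x_i))=v_i$ for all $i$, then these roundings identify $J$. So with probability at least $1/2$ some rounding is wrong, and \eqref{eq:round} gives $\Lambda\ge\epsilon_0\pi/k$.
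\end{proof}

\end{document}
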